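\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\omu}{\overline{\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Projected spectra and exponential stability]
{Projected spectra decide exponential stability for almost every gain of a bounded symmetric damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93D23, 47D06, 65N25, 35L05, 31A05}
\keywords{Best decay rate, spectral abscissa, projection method, spurious eigenvalues, subharmonic functions, damped waves.}

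\begin{document}

\begin{abstract}
We consider systems $\dot Y=(\cA_0-\kappa\cB)Y$, where $\cA_0$ is skew-adjoint with compact resolvent and $\cB$ is bounded, self-adjoint and nonnegative, together with their projections on the first eigenspaces of $\cA_0$. For every gain $\kappa>0$ outside a set of logarithmic capacity zero, the system is exponentially stable if and only if the eigenvalues of its projections stay uniformly away from the imaginary axis. The same statement is false for the exact eigenvalues, and exceptional gains can occur. Under an additional condition on high-frequency wave packets, and again outside a set of gains of capacity zero, the upper limit of the discrete spectral abscissae is the best decay rate. This covers damped wave equations whose best decay rate differs from their spectral abscissa.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The best decay rate of a dissipative system $\dot Y=\cA Y$ in a Hilbert space is
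\begin{equation}\label{rate}
\omega=\lim_{t\to\infty}\frac1t\log\|e^{t\cA}\|,
\end{equation}
and the system is exponentially stable when $\omega<0$. The spectral abscissa $\mu$ of $\cA$ satisfies $\mu\le\omega$. Equality holds for the damped string \cite{CZ}, but it fails in the abstract example of Zabczyk \cite{Za} and for the hyperbolic equation of Renardy \cite{Re}. For damped waves, Lebeau \cite{Le} proved that $\omega$ is the larger of $\mu$ and a quantity computed along the geodesics. On a closed negatively curved surface every nonzero smooth damping $a\ge0$ gives $\mu<0$ \cite{Ji,DJN}, while one undamped geodesic gives $\omega=0$. Thus a gap in the exact spectrum does not imply stability.

To compute the decay rate, Ammari and Castro \cite{AC}, following Osborn \cite{Os}, project the generator on the first eigenvectors of the undamped operator. They discard a fixed number of the highest discrete eigenvalues and prove that the abscissa of the others approximates $\mu$. Their hypotheses include simple, well separated frequencies and a Riesz basis of eigenvectors, so that $\mu=\omega$. They also run the method on a square, where these hypotheses fail. This raises the question of what the method computes in general. One would expect it to find $\mu$ at best, and so to declare stable some systems that are not.

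We show that the method does better than the exact spectrum. Let $\cA=\cA_0-\kappa\cB$, with $\cA_0$ skew-adjoint with compact resolvent, $\cB=\cB^*\ge0$ bounded, and $\kappa>0$. We assume no gap condition, no bound on the multiplicities and no basis property for the damped operator. Our main results hold for all $\kappa$ outside a polar set, which in particular has Hausdorff dimension zero.
\begin{itemize}
\item The system is exponentially stable if and only if the upper limit of the discrete abscissae of \cite{AC} is negative (Theorem \ref{thm:stab}).
\item This upper limit equals $\omega$, provided the least damping of high-frequency wave packets does not depend on their width (Theorem \ref{thm:rate}). For waves on a closed manifold, this condition holds if the damping is smooth and minimal along a whole geodesic.
\item Smooth solutions decay at some polynomial rate if and only if the distance of the discrete spectra from the imaginary axis is bounded below by a negative power of the cutoff frequency (Corollary \ref{cor:poly}).
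\end{itemize}
Examples show that neither the exceptional set nor the condition on wave packets can be omitted. For waves on a closed manifold with an arbitrary smooth damping, the upper limit of the discrete abscissae, with nothing discarded, still agrees with $\omega$ to first order in the gain, in an averaged sense.

The information that is missing from the exact spectrum is carried by the spurious eigenvalues near the cutoff. A weakly damped wave packet need not produce an eigenvalue of $\cA$. However, if we cut off just above its frequency, the numerical range of the projected matrix lies in a quadrant and nearly reaches the vertex. An exact corner of the numerical range of a matrix is an eigenvalue \cite{Do}. The approximate version of this fact is false uniformly in the dimension, but we prove that it holds, with an absolute constant, on average over the gain (Theorem \ref{thm:mean}). The proof continues the gain to complex values, among which is one that makes the problem Hermitian. It uses Vesentini's theorem on the spectral radius \cite{Ve}. Potential-theoretic methods of this kind are classical in spectral theory \cite{Au,Ra}.

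The passage from a stable system to uniformly stable discretizations has been widely studied, see for instance \cite{RTT,EZ}, and for the projection method it is elementary. We know of no earlier converse that does not assume $\mu=\omega$, a basis property or resolvent bounds. The description of stability by wave packets, which we use throughout, comes from \cite{CFNS,RTTT}, and from \cite{CPSST} for non-uniform decay.

Section \ref{sec2} fixes the setting. Section \ref{sec3} contains the main results and their proofs. In Section \ref{sec4} we test the hypotheses on block matrices, and in Section \ref{sec5} we apply the results to wave equations.

\section{Abstract setting}\label{sec2}

Let $\cH$ be a complex Hilbert space of infinite dimension. The following assumptions are in force in the whole paper.
\begin{itemize}
\item[(A1)] $\cA_0=i\cL$, where $\cL$ is self-adjoint with compact resolvent.
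\item[(A2)] $\cB$ is bounded, self-adjoint and nonnegative.
\end{itemize}
The eigenvalues of $\cL$ are called frequencies. For a gain $\kappa>0$ we consider
\begin{equation}\label{sys}
\dot Y(t)=\cA_\kappa Y(t),\qquad \cA_\kappa=\cA_0-\kappa\cB .
\end{equation}
The damped second order and Schr\"odinger systems of \cite{AC} have this form. The operator $\cA_\kappa$ has compact resolvent. We write $\mu(\kappa)=\sup\{\re z:z\in\sigma(\cA_\kappa)\}$, and $\omega(\kappa)\in[-\kappa\|\cB\|,0]$ for the rate \eqref{rate}.

By the Gearhart--Pr\"uss theorem \cite{Pr}, $\omega(\kappa)$ is the infimum of those $s$ for which the resolvent is bounded in $\{\re z>s\}$. Consequently
\begin{equation}\label{GP}
\omega(\kappa)=\max\Big\{s\in\R:\ \inf_{\tau\in\R,\ \|Y\|=1}\|(\cA_\kappa-s-i\tau)Y\|=0\Big\}.
\end{equation}

Let $\lambda_1<\lambda_2<\cdots$ be the distinct moduli of the frequencies. Let $\cH^N$ be the sum of the eigenspaces of $\cL$ with frequency in $[-\lambda_N,\lambda_N]$, and $P^N$ the orthogonal projection on it. The projection method computes the eigenvalues of
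$$
\cA^N_\kappa=(\cA_0-\kappa\cB^N)|_{\cH^N},\qquad \cB^N=P^N\cB P^N .
$$
Given an integer $r\ge0$, list these eigenvalues with algebraic multiplicity and discard the $2r$ with largest $|\im z|$, breaking ties arbitrarily. We denote by $\mu^N_r(\kappa)$ the largest real part of the remaining ones, and set
$$
\omu_r(\kappa)=\limsup_{N\to\infty}\mu_r^N(\kappa).
$$
For real second order systems with simple frequencies, $\mu_r^N$ is the modified spectral abscissa of \cite{AC}. The next fact is standard, see \cite{Os}.

\begin{lemma}\label{lem:osb}
In bounded subsets of $\C$, the eigenvalues of $\cA_\kappa^N$ converge with multiplicity to those of $\cA_\kappa$. In particular $\liminf_N\mu^N_r(\kappa)\ge\mu(\kappa)$ for all $r$ and $\kappa$.
\end{lemma}

\begin{proof}
The spectrum of $\cA_0-\kappa\cB^N$ in $\cH$ consists of $\sigma(\cA^N_\kappa)$ and of points of modulus larger than $\lambda_N$. We have
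$$
\|(I-\cA_0+\kappa\cB^N)^{-1}-(I-\cA_\kappa)^{-1}\|\le\kappa\|(\cB-\cB^N)(I-\cA_\kappa)^{-1}\|\to0,
$$
because $\cB^N\to\cB$ strongly and the resolvent is compact. This gives the first assertion \cite[Ch.~IV, \S3]{Ka}. All the discrete eigenvalues lie in a fixed vertical strip and $\dim\cH^N\to\infty$, so the discarded ones tend to infinity.
\end{proof}

We will often use the following observation. If $\|Y\|=1$ and $F=(\cA_\kappa-s-i\tau)Y$, or $F=(\cA^N_\kappa-s-i\tau)Y$, with $s,\tau$ real, then
\begin{equation}\label{basic}
\big|s+\kappa\langle\cB Y,Y\rangle\big|\le\|F\|,\qquad
\|(\cL-\tau)Y\|\le2\kappa\|\cB\|+2\|F\| .
\end{equation}

Let $\cH(\tau,R)$ be the sum of the eigenspaces with frequency in $[\tau-R,\tau+R]$. Its elements are the wave packets. With $\inf\emptyset=+\infty$, put
$$
b(\tau,R)=\inf\{\langle\cB Y,Y\rangle:\ Y\in\cH(\tau,R),\ \|Y\|=1\},\qquad
b(R)=\liminf_{|\tau|\to\infty}b(\tau,R).
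$$

Finally, on $\cH^N$ we define the nonnegative operators $K^N_\pm=\lambda_N\mp\cL=|\cL\mp\lambda_N|$. They satisfy
\begin{equation}\label{corner}
\cA^N_\kappa\mp i\lambda_N=\mp i\,(K^N_\pm\mp i\kappa\cB^N).
\end{equation}
If $\cH(\tau,R)\ne\{0\}$, let $\pm\lambda_N$ be a frequency of largest modulus in $[\tau-R,\tau+R]$. We call it the \emph{cutoff attached to the window}. With the corresponding sign,
\begin{equation}\label{attach}
\cH(\tau,R)\subset\cH^N,\qquad 0\le K^N_\pm\le2R\ \text{ on }\cH(\tau,R).
\end{equation}

\section{Stability and decay rate from the discrete spectrum}\label{sec3}

A set is called polar if it is contained in a Borel set of logarithmic capacity zero. Countable unions of polar sets are polar, and polar sets have Hausdorff dimension zero.

\begin{theorem}\label{thm:stab}
Assume {\rm(A1)--(A2)}. There is a polar set $E\subset(0,\infty)$ such that, for every gain $\kappa\notin E$ and every $r\ge0$, the following are equivalent:
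\begin{itemize}
\item[(i)] system \eqref{sys} is exponentially stable;
\item[(ii)] $\sup_N\mu_0^N(\kappa)<0$;
\item[(iii)] $\omu_r(\kappa)<0$.
\end{itemize}
The implications {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} hold for every $\kappa>0$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume {\rm(A1)--(A2)} and
\begin{itemize}
\item[(H)] $b(R)$ has the same value $b$ for all $R>0$.
\end{itemize}
Then $\omega(\kappa)=\max\{\mu(\kappa),-\kappa b\}$ and $\omu_r(\kappa)\le\omega(\kappa)$ for all $\kappa$ and $r$. Moreover, there is a polar set $E$ such that
$$
\omu_r(\kappa)=\omega(\kappa)\qquad\text{for all }\kappa\in(0,\infty)\setminus E\text{ and all }r\ge0 .
$$
\end{theorem}

\begin{remark}
Hypothesis (H) involves only $\cB$ and the undamped eigenvectors. It holds if the gaps between distinct frequencies tend to infinity, since a high window then contains at most one frequency. This includes the beam and Schr\"odinger equations of \cite{AC}, and the Schr\"odinger equation on spheres, with any bounded nonnegative damping. In Section \ref{sec5} we verify (H) for wave equations with no gap and with $\mu<\omega$.
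\end{remark}

The next result is the quantitative statement behind both theorems, for a single cutoff. Fix $N$ and a sign, and set
$$
\delta^N_\pm=\min\sigma\big((K^N_\pm+\cB^N)|_{\cH^N}\big),\qquad
d^N_\pm(\kappa)=\dist\big(\pm i\lambda_N,\sigma(\cA^N_\kappa)\big)\ge|\mu^N_0(\kappa)| .
$$
If $\delta^N_\pm=0$, then $d^N_\pm(\kappa)=0$ for all $\kappa$, by \eqref{corner}. We use the probability measures
$$
d\nu_\eps(\kappa)=\frac2\pi\,\frac{\eps\,d\kappa}{\eps^2+\kappa^2}\quad\text{on }(0,\infty),\qquad \nu=\nu_1 .
$$

\begin{theorem}\label{thm:mean}
Assume {\rm(A1)--(A2)} and $\delta^N_\pm>0$. Then
\begin{equation}\label{gm}
\tfrac12\,\delta^N_\pm\le\exp\int_0^\infty\log d^N_\pm(\kappa)\,d\nu(\kappa)\le\delta^N_\pm ,
\end{equation}
and for every $t>1$,
\begin{equation}\label{cheb}
\nu\{\kappa:\ d^N_\pm(\kappa)\ge t\,\delta^N_\pm\}\le\frac{\log2}{\log t}.
\end{equation}
\end{theorem}

The same estimates apply to systems that decay more slowly.

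\begin{corollary}\label{cor:poly}
Assume {\rm(A1)--(A2)}. There is a polar set $E$ with the following property. If $\kappa\notin E$ and, for some $c,\alpha>0$,
\begin{equation}\label{polygap}
\mu_0^N(\kappa)\le-c(1+\lambda_N)^{-\alpha}\qquad\text{for all }N,
\end{equation}
then $\|e^{t\cA_\kappa}(I-\cA_\kappa)^{-1}\|=O(t^{-1/(3\alpha)})$. Conversely, for any $\kappa>0$, if this norm is $O(t^{-p})$ with $p>0$, then \eqref{polygap} holds with $\alpha=2/p$.
\end{corollary}

Without (H), we can still identify the discrete abscissa to first order in the gain.

\begin{theorem}\label{thm:small}
Assume {\rm(A1)--(A2)} and let $\beta=\lim_{R\to0}\inf_{\tau\in\R}b(\tau,R)$. Then $\omega(\kappa)\le-\kappa\beta+o(\kappa)$ as $\kappa\to0$, and
$$
\lim_{\eps\to0}\frac1\eps\int_0^\eps\Big|\frac{\omu_0(\kappa)}\kappa+\beta\Big|\,d\kappa=0 .
$$
\end{theorem}

The proofs occupy the remainder of this section. We use two known facts.
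\begin{itemize}
\item[(P1)] If $M(w)$ is a holomorphic matrix function, the logarithm of its spectral radius is subharmonic (\cite{Ve}, \cite[\S6.4]{Ra}).
\item[(P2)] Let $v_k$ be subharmonic and uniformly bounded above on a domain, with $v_k(w_0)=0$ at some fixed point. Then $\limsup_kv_k>-\infty$ outside a polar set.
\end{itemize}
For (P2), recall that the upper regularization $v^*$ of $v=\limsup v_k$ is subharmonic and equals $v$ outside a polar set. Since $v^*(w_0)\ge0$, the set $\{v^*=-\infty\}$ is polar \cite[\S\S3.4--3.5]{Ra}.

Let $\ell(w)$ be the distance from $0$ to the segment $[1,w]$. It is positive in the slit plane $\C\setminus(-\infty,0]$.

\begin{lemma}\label{lem:key}
Let $G,C$ be Hermitian matrices with $G>0$ and $-\theta G\le C\le G$, where $\theta\ge0$. Let $g_1\le g_2\le\cdots$ be the eigenvalues of $G$, and $z_1(w),z_2(w),\dots$ those of $M(w)=G+(w-1)C$, ordered by increasing modulus.
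\begin{itemize}
\item[(a)] In the open set $\{\ell(w)>\theta|w-1|\}$, the function $v_m(w)=\sum_{j\le m}\log(g_j/|z_j(w)|)$ is subharmonic and
\begin{equation}\label{vm}
v_m(1)=0,\qquad v_m(w)\le-m\log\big(\ell(w)-\theta|w-1|\big).
\end{equation}
\item[(b)] Fix $m$ and a sequence of such triples $(G_k,C_k,\theta_k)$, of any sizes at least $m$, with $\theta_k\to0$. Then, for all $\kappa>0$ outside a polar set,
$$
\liminf_{k\to\infty}\,|z^k_m(\pm i\kappa)|/g^k_m<\infty .
$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Hermitian matrix $X=G^{-1/2}CG^{-1/2}$ has spectrum in $[-\theta,1]$. For $x$ in this interval, $|1+(w-1)x|\ge\ell(w)-\theta|w-1|$. Hence
$$
M(w)^{-1}=G^{-1/2}\big(I+(w-1)X\big)^{-1}G^{-1/2}
$$
exists in the given set. Its $m$-th exterior power is holomorphic, has spectral radius $\prod_{j\le m}|z_j(w)|^{-1}$, and has norm at most
$$
(g_1\cdots g_m)^{-1}\big(\ell(w)-\theta|w-1|\big)^{-m}.
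$$
Now (a) follows from (P1) and $M(1)=G$.

(b) Exhaust the slit plane by countably many relatively compact domains containing $1$. On each of them, (P2) applies to $v_m^k$ for large $k$. With $v_0=0$ we have $\log(g^k_m/|z^k_m|)=v^k_m-v^k_{m-1}$, and $v^k_{m-1}$ is uniformly bounded above by \eqref{vm}. Thus $\liminf_k|z_m^k(w)|/g_m^k<\infty$ for all $w$ in the slit plane outside a polar set. We restrict to $w=i\kappa$. The sign plays no role, since $M(\bar w)=M(w)^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Take $G=K^N_\pm+\cB^N$, $C=\cB^N$ and $\theta=0$ in Lemma \ref{lem:key}. By \eqref{corner},
$$
v_1(i\kappa)=v_1(-i\kappa)=\log\big(\delta^N_\pm/d^N_\pm(\kappa)\big).
$$
For $\re w\ge0$, $w\neq0$, the function $v_1$ is continuous and $|v_1(w)|\le C_N+\big|\log|w|\big|$. Put $w=(1+\zeta)/(1-\zeta)$, apply the sub-mean inequality on the circles $|\zeta|=\rho$, and let $\rho\to1$. Dominated convergence gives
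$$
0=v_1(1)\le\int_0^\infty v_1(i\kappa)\,d\nu(\kappa),
$$
which is the upper bound in \eqref{gm}.

By \eqref{vm}, $d^N_\pm(\kappa)\ge\ell(i\kappa)\delta^N_\pm$. Here $\ell(i\kappa)=\kappa/\sqrt{1+\kappa^2}\le 1$, and
$$
\int_0^\infty\log\ell(i\kappa)\,d\nu=\frac2\pi\int_0^{\pi/2}\log\sin t\,dt=-\log2 .
$$
This gives the lower bound. Finally, $\log\big(d^N_\pm/(\ell\,\delta^N_\pm)\big)$ is nonnegative and has mean at most $\log2$, so \eqref{cheb} follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
There are four steps. We write $q(Y)=\langle(\cB-b)Y,Y\rangle$.

\medskip
{\bf Step 1.} Consequences of (H). Let $|\tau_k|\to\infty$ and $\Lambda_k=(I+|\cL-\tau_k|)^{-1}$. If $\|Y_k\|$ and $\langle|\cL-\tau_k|Y_k,Y_k\rangle$ are bounded, then $Y_k$ lies within $O(R^{-1/2})$ of $\cH(\tau_k,R)$. Using $b(R)=b$ and letting $R\to\infty$, we obtain
\begin{equation}\label{f1}
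\liminf_k q(Y_k)\ge0 .
\end{equation}
Applied to $Y_k=\Lambda_kZ_k$ with arbitrary unit vectors $Z_k$, this shows that $D_k=\Lambda_k(\cB-b)\Lambda_k+\eps_k$ is nonnegative for suitable $\eps_k\to0$. The inequality $\|D_kZ\|^2\le\|D_k\|\langle D_kZ,Z\rangle$, with $Z=\Lambda_k^{-1}Y_k$, then gives
\begin{equation}\label{f2}
\Lambda_k^{-1}Y_k\text{ bounded and }q(Y_k)\to0\quad\Longrightarrow\quad\Lambda_k(\cB-b)Y_k\to0 .
\end{equation}
Next, if $T=i(\cL-\tau_k)+W$ with $\|W\|\le C$ and $\|T^{-1}\|\le C$, then $\Lambda_k^{-1}(T^*)^{-1}$ is bounded in terms of $C$ alone. By duality,
\begin{equation}\label{f3}
\|T^{-1}F\|\le C'\|\Lambda_kF\| .
\end{equation}

A \emph{critical family of dimension $m$} is a sequence of $m$-dimensional spaces $V_k\subset\cH(\tau_k,R_k)$, with $|\tau_k|\to\infty$ and $R_k\to0$, such that $q\to0$ uniformly on their unit spheres. This notion does not involve $\kappa$. By (H), there is a critical family of dimension one. Given a critical family, put
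$$
T_k=\cA_\kappa+\kappa b-i\tau_k=i(\cL-\tau_k)-\kappa(\cB-b).
$$
By \eqref{f2},
\begin{equation}\label{f4}
\sup\{\|\Lambda_kT_kY\|:\ Y\in V_k,\ \|Y\|=1\}\to0 .
\end{equation}

\medskip
{\bf Step 2.} The decay rate and the upper bound. If $\omega(\kappa)<-\kappa b$, the operators $T_k^{-1}$ are uniformly bounded, and \eqref{f3} with $F=T_kY$ contradicts \eqref{f4}. Hence $\omega(\kappa)\ge\max\{\mu(\kappa),-\kappa b\}$.

Conversely, \eqref{GP} provides unit vectors with $(\cA_\kappa-\omega(\kappa)-i\tau_k)Y_k\to0$. If $\tau_k$ has a bounded subsequence, then $\omega(\kappa)=\mu(\kappa)$. Otherwise \eqref{basic} and \eqref{f1} give $\omega(\kappa)\le-\kappa b$. This proves the formula for $\omega(\kappa)$.

The same alternative applies to eigenvectors of $\cA^N_\kappa$ as $N\to\infty$, with Lemma \ref{lem:osb} in the bounded case. Therefore $\mu(\kappa)\le\omu_r(\kappa)\le\omega(\kappa)$. It remains to show that
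\begin{equation}\label{goal}
\omu_r(\kappa)\ge-\kappa b\qquad\text{outside a polar set.}
\end{equation}

\medskip
{\bf Step 3.} Suppose that the dimensions of the critical families are bounded. We show that $\mu(\kappa)\ge-\kappa b$ for every $\kappa$, which implies \eqref{goal}. Take a family of maximal dimension $m$. Let $Q_k$ be the orthogonal projection on $V_k$, and $S_k=T_k-Q_k$.

We claim that $S_k^{-1}$ exists and is uniformly bounded for large $k$. If not, since $S_k$ has compact resolvent, there are unit vectors with $S_kU_k\to0$ along a subsequence. Then $\Lambda_k^{-1}U_k$ is bounded, and the real part of $\langle S_kU_k,U_k\rangle$ gives
$$
\kappa q(U_k)+\|Q_kU_k\|^2\to0 .
$$
By \eqref{f1} both terms tend to zero. By \eqref{f2}, $\Lambda_k(\cB-b)U_k\to0$, and hence $\Lambda_k(\cL-\tau_k)U_k\to0$. It follows that $U_k=U_k'+o(1)$ with $U_k'\in\cH(\tau_k,R_k')$, for some $R'_k\to0$ with $R_k'\ge R_k$. The vector $U_k'$ is asymptotically orthogonal to $V_k$, it satisfies $q(U'_k)\to0$, and
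$$
\langle(\cB-b)U_k,Y\rangle=\langle\Lambda_k(\cB-b)U_k,\Lambda_k^{-1}Y\rangle\to0
$$
uniformly for unit $Y\in V_k$. Thus $V_k+\C U_k'$ is a critical family of dimension $m+1$. This contradiction proves the claim.

Consequently $(S_k-z)^{-1}$ is uniformly bounded in some disc $|z|\le\rho<1$. For $Y\in V_k$ we have $(S_k-z)Y=T_kY-(1+z)Y$. So \eqref{f3} and \eqref{f4} give
$$
(S_k-z)^{-1}Y=-(1+z)^{-1}Y+o(\|Y\|),
$$
uniformly in the disc. Therefore
$$
\det\big((I+Q_k(S_k-z)^{-1})|_{V_k}\big)\longrightarrow\Big(\frac z{1+z}\Big)^m
$$
uniformly, and by Hurwitz's theorem the determinant has a zero $z_k\to0$. Take $Y\ne0$ in the corresponding kernel and put $W=(S_k-z_k)^{-1}Y$. Then $(T_k-z_k)W=Y+Q_kW=0$. Hence $-\kappa b+i\tau_k+z_k$ is an eigenvalue of $\cA_\kappa$, as required.

\medskip
{\bf Step 4.} Suppose that there are critical families of every dimension. Fix $r$ and take one of dimension $m=2r+1$. Let $\pm\lambda_{N_k}$ be the cutoff attached to its $k$-th window, and $K_k=K_\pm^{N_k}$. All operators in this step act on $\cH^{N_k}$. For each $c>0$,
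$$
\liminf_k\,\min\sigma(\cB^{N_k}-b+cK_k)\ge0 .
$$
Indeed, a unit vector on which this form is negative satisfies $\langle K_kY,Y\rangle\le b/c$, and \eqref{f1} applies with $\pm\lambda_{N_k}$ in place of $\tau_k$. By a diagonal argument there are $c_k\in(0,1)$ and $\eps_k>0$, both tending to zero, such that
$$
C_k=\cB^{N_k}-b+\eps_k\quad\text{satisfies}\quad C_k+c_kK_k>0 .
$$
Put $G_k=K_k+C_k$. Then $G_k>0$ and $-\theta_kG_k\le C_k\le G_k$, with $\theta_k=c_k/(1-c_k)\to0$. By \eqref{attach}, the form of $G_k$ tends to zero uniformly on the unit sphere of $V_k$. The min-max principle gives $g^k_m\to0$.

By Lemma \ref{lem:key}(b), for each $\kappa$ outside a polar set $E_r$ there is a subsequence along which $m$ eigenvalues of $K_k\mp i\kappa C_k$ tend to zero. By \eqref{corner},
$$
\cA^{N_k}_\kappa=\pm i\lambda_{N_k}-\kappa(b-\eps_k)\mp i(K_k\mp i\kappa C_k).
$$
So $2r+1$ eigenvalues of $\cA_\kappa^{N_k}$ have real part tending to $-\kappa b$, and at least one of them is not discarded. This proves \eqref{goal}, and the theorem with $E=\bigcup_rE_r$.
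\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $Y$ be a unit eigenvector of $\cA^N_\kappa$ with eigenvalue $-\gamma+i\tau$. Then $|\tau|\le\lambda_N$ and $\gamma=\kappa\langle\cB Y,Y\rangle\le\kappa\|P^N\cB Y\|$. Moreover $(\cA_\kappa-i\tau)Y=-\gamma Y-\kappa(I-P^N)\cB Y$ is an orthogonal sum. Hence
\begin{equation}\label{easy}
\|(\cA_\kappa-i\tau)Y\|^2\le\kappa^2\|\cB Y\|^2\le\kappa\|\cB\|\,\gamma .
\end{equation}
Under (i) the resolvent is bounded on $i\R$, so $\gamma$ is bounded below independently of $N$. Thus (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

If (i) holds for all gains, there is nothing more to prove. Otherwise, by \eqref{GP} and \eqref{basic}, there are unit vectors $Y_k$ and real $\tau_k$ with $\cB Y_k\to0$ and $(\cL-\tau_k)Y_k\to0$. If $\tau_k$ has a bounded subsequence, then $\mu(\kappa)=0$ for every $\kappa$, and (iii) always fails by Lemma \ref{lem:osb}. If $|\tau_k|\to\infty$, then (H) holds with $b=0$. In that case Theorem \ref{thm:rate} shows that (iii) fails outside a polar set.
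\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For a contraction semigroup on a Hilbert space with no spectrum on $i\R$, the decay $O(t^{-p})$ in the statement is equivalent to the bound $O(|\tau|^{1/p})$ for the resolvent on $i\R$ \cite{BT}. Since decay excludes imaginary eigenvalues, the converse assertion follows from \eqref{easy}.

Let $\delta^N=\min(\delta^N_+,\delta^N_-)$. We may assume that all $\delta^N$ are positive, for otherwise \eqref{polygap} never holds. Let $I$ be the set of $\alpha>0$ with $\inf_N(1+\lambda_N)^\alpha\delta^N=0$. For $\alpha\in I$, apply Lemma \ref{lem:key}(b), with $m=1$, to the matrices in the proof of Theorem \ref{thm:mean} along a minimizing sequence. We obtain a polar set outside which \eqref{polygap} fails for this $\alpha$, and hence for all smaller exponents. Let $E$ be the union of these sets over a countable cofinal subset of $I$. If $\kappa\notin E$ and \eqref{polygap} holds, then $\alpha\notin I$. That is, $\delta^N\ge c'(1+\lambda_N)^{-\alpha}$ for some $c'\in(0,1]$.

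The rest is the usual wave packet argument, compare \cite{CPSST}. Fix $\tau$ and put $\delta=c'(2+|\tau|)^{-\alpha}$. By \eqref{attach}, $b(\tau,\delta/4)\ge\delta/2$. Let $\|Y\|=1$, and suppose that $f=\|(\cA_\kappa-i\tau)Y\|\le1$. Then $\kappa\|\cB^{1/2}Y\|^2\le f$, and so $\|(\cL-\tau)Y\|\le C\sqrt f$. Write $Y=Y'+Y''$ with $Y'\in\cH(\tau,\delta/4)$ and $Y''$ orthogonal to this space. We get
$$
\|Y''\|\le C\sqrt f/\delta,\qquad
\sqrt{\delta/2}\,\|Y'\|\le\|\cB^{1/2}Y\|+\|\cB^{1/2}Y''\|\le C\sqrt f/\delta .
$$
Hence $f\ge\delta^3/C$, with $C$ depending only on $\kappa$ and $\|\cB\|$. The resolvent therefore exists on $i\R$ and is $O(|\tau|^{3\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
By \eqref{basic}, unit eigenvectors of $\cA^N_\kappa$ lie within $O(\sqrt\kappa)$ of some space $\cH(\tau,\sqrt\kappa)$, uniformly in $N$. The same holds for the approximate eigenvectors in \eqref{GP}. Hence both $\omu_0(\kappa)$ and $\omega(\kappa)$ are at most $-\kappa\beta+o(\kappa)$. In particular, the bounded function $f(\kappa)=\omu_0(\kappa)/\kappa+\beta$ has positive part $f^+(\kappa)\to0$ as $\kappa\to0$.

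Choose unit vectors $Y_k\in\cH(\tau_k,R_k)$ with $R_k\to0$ and $\langle\cB Y_k,Y_k\rangle\to\beta$.

\smallskip
\emph{Case 1: $\tau_k$ has a bounded subsequence.} Then $\beta$ is the least eigenvalue of the compression of $\cB$ to an eigenspace of $\cL$. First order perturbation theory for a semisimple eigenvalue \cite[Ch.~II and VII]{Ka} gives $\mu(\kappa)\ge-\kappa\beta-o(\kappa)$. By Lemma \ref{lem:osb}, $f(\kappa)\to0$.

\smallskip
\emph{Case 2: $|\tau_k|\to\infty$.} Define $N_k$ and $K_k$ from the attached cutoffs, and put
$$
u_k(s)=-\min\{\re z:\ z\in\sigma((\cB^{N_k}+sK_k)|_{\cH^{N_k}})\}.
$$
This is the logarithm of the spectral radius of $\exp(-\cB^{N_k}-sK_k)$. It is therefore continuous and subharmonic, and it is nonpositive for $\re s\ge0$. By \eqref{corner} and \eqref{attach}, for fixed $\eps>0$,
$$
u_k(\pm i/\kappa)=\mu_0^{N_k}(\kappa)/\kappa,\qquad u_k(1/\eps)\ge-\beta-o(1).
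$$
The Poisson inequality in the right half-plane, at the point $1/\eps$, reads
$$
u_k(1/\eps)\le\int_0^\infty\frac{\mu_0^{N_k}(\kappa)}\kappa\,d\nu_\eps(\kappa).
$$
Fatou's lemma gives $\int f\,d\nu_\eps\ge0$. Hence $\int|f|\,d\nu_\eps\le2\int f^+d\nu_\eps\to0$ as $\eps\to0$. The density of $\nu_\eps$ is at least $1/(\pi\eps)$ on $(0,\eps)$, and the result follows.
\end{proof}

\section{Matrix examples}\label{sec4}

In this section the operators are orthogonal sums of finite blocks indexed by $n\ge1$.

\subsection{The exact spectrum, and the symmetry of the damping}

We use a variant of Zabczyk's example \cite{Za}. Let $J_n$ be the nilpotent Jordan block of size $n$, and
$$
\cA_0=\bigoplus_n\Big(5in+\tfrac12(J_n-J_n^*)\Big),\qquad
\cB=\bigoplus_n\Big(I-\tfrac12(J_n+J_n^*)\Big).
$$
The blocks of $\cA_\kappa$ are tridiagonal Toeplitz matrices, with eigenvalues
$$
5in-\kappa+i\sqrt{1-\kappa^2}\,\cos\frac{j\pi}{n+1},\qquad1\le j\le n .
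$$
Thus $\mu(\kappa)=-\kappa$ for all $\kappa\in(0,1]$. The vectors $n^{-1/2}(1,\dots,1)$ and \eqref{GP} show that $\omega(\kappa)=0$. So Theorem \ref{thm:stab} is false with $\mu$ in place of $\omu_r$.

If we take instead $\cA_0=\bigoplus5in$ and $\cB=\bigoplus(I-J_n)$, then $\re\langle\cB Y,Y\rangle\ge0$, but $\cB$ is not self-adjoint. For every gain, $\mu_0^N(\kappa)=-\kappa$ and $\omega(\kappa)=0$. Hence the symmetry in (A2) is needed.

\subsection{Hypothesis (H)}

Let the $n$-th blocks of $\cL$ and $\cB$ consist of $n$ copies of
$$
5n+\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix}
\qquad\text{and}\qquad
I+\frac1{\sqrt2}\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},
$$
respectively. Up to the shift $5in-\kappa$, each copy of the generator has characteristic polynomial $z(z^2+1-\kappa^2)$. The copies differ only by imaginary shifts, so $\omega(\kappa)=-\kappa$ for $\kappa\le1$. The cutoff $\lambda_N=5n$ leaves $n$ copies of a $2\times2$ matrix whose polynomial, after the same shift, is $z^2+iz-\kappa^2/2$. For $1/\sqrt2<\kappa\le1$ and every $r$ we obtain
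$$
\omu_r(\kappa)\ge-\kappa+\tfrac12\sqrt{2\kappa^2-1}>\omega(\kappa).
$$
Thus (H) cannot be omitted from Theorem \ref{thm:rate}.

\subsection{An exceptional gain}

In high dimension, a small skew-Hermitian perturbation can move the eigenvalues of a Hermitian matrix a long way, as Kahan observed \cite{Kah}. We adapt this phenomenon to the projection method, using the Jordan--Wigner matrices.

On $(\C^2)^{\otimes(n+1)}$, let $X_j$ and $Z_j$ act on the $j$-th factor as
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.
The matrices $\Gamma_j=iX_jZ_1\cdots Z_j$ are Hermitian, have square $I$, and anticommute in pairs. Put
$$
L_n=\frac1n\Big(\sum_{j\le n}\Gamma_j+\sqrt{3n}\,\Gamma_{n+1}\Big),\qquad
B_n=3+\frac1n\sum_{j\le n}X_j+2X_{n+1},
$$
and $\cL=\bigoplus(5n+L_n)$, $\cB=\bigoplus B_n$. Then $L_n^2=4/n$ and $0\le B_n\le6$, and $B_n$ has a nontrivial kernel. So (A1), (A2) and (H) hold with $b=0$, and $\omega(\kappa)=0$ for all $\kappa$. We claim that nevertheless
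$$
\mu_0^N(1)\le-1\qquad\text{for all }N .
$$
Each $\cA^N_1$ is a sum of complete blocks and of at most one compression of a block to an eigenspace of $L_n$.

For a complete block, decompose the space according to the eigenvalues $p_j=\pm1$ of $Z_1\cdots Z_j$, $j\le n$. The matrix $X_j-i\Gamma_j=X_j(I+Z_1\cdots Z_j)$ vanishes where $p_j=-1$. Where $p_j=1$, it changes $p_j$ to $-1$ and preserves $p_1,\dots,p_{j-1}$. So it strictly lowers $(p_1,\dots,p_n)$ in the lexicographic order. The matrix $2X_{n+1}-i\sqrt{3/n}\,\Gamma_{n+1}$ preserves $(p_1,\dots,p_n)$ and has square $4-3/n$. Hence $iL_n-B_n$ is block triangular, with eigenvalues $-3\pm\sqrt{4-3/n}<-1$.

For a compression, note that
$$
L_nX_{n+1}+X_{n+1}L_n=\frac2nX_{n+1}\sum_{j\le n}\Gamma_j
$$
has norm $2/\sqrt n$. A unit eigenvector $W$ of $L_n$ therefore satisfies $|\langle X_{n+1}W,W\rangle|\le1/2$, and $\langle B_nW,W\rangle\ge1$. This proves the claim. In this example the gain $\kappa=1$ must belong to the exceptional sets of Theorems \ref{thm:stab} and \ref{thm:rate}.

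\section{Some applications}\label{sec5}

We consider
\begin{equation}\label{wave}
\partial_t^2u-\Delta u+2\kappa a(x)\partial_tu=0,
\end{equation}
with $a\ge0$ bounded. The space $\cH$ is $(H^1/\C)\times L^2$ on a closed connected manifold, and $H^1_0\times L^2$ on a bounded domain, with the energy norm. The operators $\cA_0(u,v)=(v,\Delta u)$ and $\cB(u,v)=(0,2av)$ satisfy (A1)--(A2). If $|\tau|>R$, a wave packet $Y=(u,v)\in\cH(\tau,R)$ has $v=\pm i\sqrt{-\Delta}\,u$, so that
\begin{equation}\label{ray}
\frac{\langle\cB Y,Y\rangle}{\|Y\|^2}=\frac{\int a|v|^2}{\int|v|^2}.
\end{equation}

Suppose that $\|v\|_{L^2}=1$ and $\|(\sqrt{-\Delta}-\lambda_N+\eta)v\|_{L^2}\le\rho\eta$, where $\rho\le1/2$ and $0<2\eta<\lambda_N$. The part of $v$ with frequencies outside $[\lambda_N-2\eta,\lambda_N]$ has norm at most $\rho$. Testing with the remaining part and using \eqref{ray}, we get
\begin{equation}\label{test}
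\delta^N_+\le2\eta+3\int a|v|^2+3\|a\|_\infty\rho^2 .
\end{equation}

\subsection{Damped wave equation on a closed manifold}

Let $M$ be a closed connected Riemannian manifold of dimension $d$, and let $a\ge0$ be smooth and not identically zero. The system is exponentially stable if and only if every geodesic meets $\{a>0\}$, and
\begin{equation}\label{leb}
\omega(\kappa)=\max\{\mu(\kappa),-\kappa C_\infty\},\qquad
C_\infty=\lim_{T\to\infty}\inf_\gamma\frac1T\int_0^Ta(\gamma(t))\,dt ,
\end{equation}
where $\gamma$ runs over the unit speed geodesics \cite{RT,Le}.

\begin{corollary}\label{cor:wave}
There is a polar set $E$ for which the following hold.
\begin{itemize}
\item[(i)] For $\kappa\notin E$, every geodesic meets $\{a>0\}$ if and only if $\sup_N\mu_0^N(\kappa)<0$.
\item[(ii)] If $a=\min a$ along a whole geodesic, then $\omu_r(\kappa)=\omega(\kappa)$ for $\kappa\notin E$ and all $r$.
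\item[(iii)] In all cases, $\displaystyle\lim_{\eps\to0}\frac1\eps\int_0^\eps\frac{|\omu_0(\kappa)-\omega(\kappa)|}\kappa\,d\kappa=0$.
\item[(iv)] If $a$ vanishes along a whole geodesic and the non-periodic orbits are dense in $S^*M$, then the full sequence $\mu_0^N$ converges to $\omega=0$ in $\nu$-measure.
\end{itemize}
\end{corollary}

\begin{proof}
Assertion (i) follows from Theorem \ref{thm:stab}.

For (ii), let $a_1=a-\min a$. We claim that $b(R)=0$ for all $R$ for the damping $a_1$. This is clear if $a_1\equiv0$. Otherwise $a_1$ does not stabilize exponentially, and by unique continuation it leaves no eigenvalue on $i\R$. So the second alternative in the proof of Theorem \ref{thm:stab} occurs, which proves the claim. By \eqref{ray}, the damping $a$ satisfies (H) with $b=\min a$, and Theorem \ref{thm:rate} applies.

For (iii), by Theorem \ref{thm:small} it suffices to show that $\omega(\kappa)\ge-\kappa\beta-o(\kappa)$. In Case 1 of its proof this follows from $\omega\ge\mu$. In Case 2, the normalized velocities $v_k$ of the packets satisfy $(-h_k^2\Delta-1)v_k=o(h_k)$, with $h_k=1/|\tau_k|$. Their semiclassical measures are invariant probability measures on $S^*M$ \cite[Ch.~5]{Zw}. By \eqref{ray}, $\beta\ge C_\infty$, and we conclude with \eqref{leb}.

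For (iv), by \eqref{cheb} it suffices to prove that $\delta^N_+\to0$. Fix a small $\eta>0$. Choose $T$ and $0\ne\chi\in C_c^\infty(-T,T)$ with $\|\chi'\|_{L^2}\le\eta^2\|\chi\|_{L^2}$. A non-periodic orbit close to the undamped one has a flow box $(-T,T)\times\Sigma\subset S^*M$, with coordinates $(t,y)$, on which $a\le\eta$. Take $0\ne\psi\in C_c^\infty(\Sigma)$, and let $Q_s$ be a classical pseudodifferential operator of order zero with principal symbol $\chi(t)\psi(y)e^{ist}$.

Let $\phi_j$ be an orthonormal basis of eigenfunctions of $\sqrt{-\Delta}$, with eigenvalues $s_j$. For a classical operator $Q$ of order zero, the Weyl law with remainder \cite[\S29.1]{Ho} states that
$$
\sum_{s_j\le\lambda}\|Q\phi_j\|^2=c_Q\lambda^d+O(\lambda^{d-1}),
$$
with $c_Q>0$ if the principal symbol is not identically zero. We apply it to $Q_0$ and to $I$. It yields $L,c>0$ and, for every large $N$, an index $j=j(N)$ with $s_j\in[\lambda_N,\lambda_N+L]$ and $\|Q_0\phi_j\|\ge c$.

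From any subsequence of $N$ we can extract another along which $\lambda_N-\eta-s_j\to s$ and the $\phi_j$ have a semiclassical measure. This measure is invariant, so it equals $dt\otimes dm(y)$ in the flow box, with $\int|\psi|^2dm>0$. The principal symbol of $[\sqrt{-\Delta},Q_s]-sQ_s$ is $-i\chi'\psi e^{ist}$. Hence $v=Q_s\phi_j/\|Q_s\phi_j\|$ satisfies
$$
\|(\sqrt{-\Delta}-\lambda_N+\eta)v\|\le\eta^2+o(1),\qquad\int a|v|^2\le\eta+o(1).
$$
By \eqref{test}, $\limsup_N\delta^N_+\le5\eta+3\|a\|_\infty\eta^2$. Since $\eta$ is arbitrary, (iv) follows.
\end{proof}

\subsection{Negatively curved surfaces}

Let $M$ be a closed connected surface of negative curvature. Let $a\ge0$ be smooth, not identically zero, and zero along a whole geodesic. Dyatlov, Jin and Nonnenmacher \cite{DJN} proved that the energy then decays at a fixed exponential rate for all data in $H^2\times H^1$. Applying this to eigenvectors, and using \eqref{leb}, we have
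$$
\mu(\kappa)<0=\omega(\kappa)\qquad\text{for every }\kappa>0 .
$$
There are only countably many periodic orbits, so both (ii) and (iv) of Corollary \ref{cor:wave} apply. The discrete abscissa $\mu_0^N$ converges in measure to the best decay rate, and not to the spectral abscissa.

Moreover, for $\kappa\notin E$ and any fixed $r$, infinitely many of the matrices retain an eigenvalue at distance at least $|\mu(\kappa)|/2$ from the exact spectrum. The uniform approximation of the spectrum proved in \cite{AC} thus does not extend to this example, and it is the spurious eigenvalues that give the correct rate.

\subsection{Damped wave equation on the square}

Let $\Omega=(0,1)^2$, with Dirichlet conditions, and let $a\ge0$ be bounded and zero in a strip $(0,1)\times J$, where $J$ is an open interval. This includes the dampings supported in smaller squares that are tested in \cite{AC}.

Put $\eta=\lambda_N^{-1/3}$ and $\tau=\lambda_N-\eta$. Write $\tau^2=\pi^2n^2+\xi^2$, with $n=\lfloor\tau/\pi\rfloor$ and $0\le\xi\le\sqrt{2\pi\tau}$. For a fixed, suitably normalized $\phi\in C_c^\infty(J)$, the function
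$$
v(x)=\sin(\pi nx_1)\,\phi(x_2)\,e^{i\xi x_2}
$$
has norm one and satisfies $av=0$ and $\|(\Delta+\tau^2)v\|\le C\tau^{1/2}$. Hence $\|(\sqrt{-\Delta}-\tau)v\|\le C\tau^{-1/2}$. It follows that (H) holds with $b=0$, so $\omu_r(\kappa)=\omega(\kappa)=0$ outside a polar set of gains. Furthermore, \eqref{test} and \eqref{gm} give the rate
$$
\exp\int_0^\infty\log|\mu^N_0(\kappa)|\,d\nu(\kappa)\le C\lambda_N^{-1/3}.
$$

\section{Conclusions}

For a skew-adjoint operator with compact resolvent and a bounded symmetric nonnegative damping, the eigenvalues produced by the projection method decide exponential and polynomial stability, for all gains outside a polar set. Under (H), and with the same kind of exception, the upper limit of their abscissae is the best decay rate, whether or not it equals the spectral abscissa.

Two questions remain open for the wave equation. We do not know whether exceptional gains occur for it, as they do in the abstract setting. When (H) fails, we do not know whether $\omu_0(\kappa)\ge\omega(\kappa)$ for almost every gain. In that case we have proved agreement of the two quantities only to first order in $\kappa$ and on average.

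\end{document}
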